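\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{loj}{{\L}ojasiewicz inequality}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\br}{\mathbf r}\newcommand{\bb}{\mathbf b}\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\mathbf g}\newcommand{\bn}{\mathbf n}\newcommand{\be}{\mathbf e}
\newcommand{\bl}{\boldsymbol\lambda}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}\newcommand{\bM}{\mathbf M}\newcommand{\bI}{\mathbf I}
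\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Short Convergence Proof for the\\ Information Bottleneck under Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhong, Assaad, and Sreekumar recently proved that a perturbed alternating direction method of multipliers (ADMM) converges for the information bottleneck under perfect privacy. We give a short proof of their result, including approximate stationarity, convergence of the whole sequence, the Kurdyka--{\L}ojasiewicz (K{\L}) rates, and inexact updates. Extrapolating the optimality conditions of two consecutive iterations replaces the multiplier by the constraint residual. The ordinary quadratic penalty function, plus squares of the last step, is then a Lyapunov function. The only nonelementary tool is the classical {\L}ojasiewicz inequality, and the argument covers a larger set of parameters.
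\end{abstract}

\section{Introduction}
The information bottleneck~\cite{tishby} asks for a representation $U$ of a source $X$ that has a small rate $I(X;U)$ and a large relevance $I(U;Y)$ to a target $Y$. When the source also carries a sensitive attribute $S$, one may demand that $U$ be independent of $S$. This requirement is known as perfect privacy~\cite{rassouli}.

If the rate budget does not bind, the best perfectly private representation is found by linear programming~\cite{rassouli,sreekumar}. For a binding budget, Zhong, Assaad, and Sreekumar~\cite{zhong} proposed an ADMM with a discounted multiplier. Their main result is that its iterates converge to an approximate Karush--Kuhn--Tucker (KKT) point, at a rate governed by a K{\L} exponent. The model, the algorithm, and this result are theirs. Our purpose is to give a simpler proof.

\subsection{Related work}
Discounted multipliers were analyzed for nonconvex problems by Hajinezhad and Hong~\cite{hajinezhad}, Yang et al.~\cite{yang}, and Zhou et al.~\cite{zhou}. These works, like~\cite{zhong}, build a Lyapunov function from the augmented Lagrangian, which the dual step increases. In~\cite{zhong}, one proposition measures this increase and a second supplies a compensating term. An induction then bounds the multipliers and shows that the Lyapunov sequence is bounded below. Convergence of the whole sequence is obtained from a five-component subgradient estimate, the o-minimality of the real exponential field, the nonsmooth K{\L} theorem, and the abstract convergence theorem of~\cite{abs}. We keep one idea from this line of work, namely the use of optimality conditions at two consecutive iterations.

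The link between a discounted multiplier and a quadratic penalty is known. The update is an ascent step for a Tikhonov-regularized Lagrangian~\cite[Remark~1]{zhou}, and Neuenhofen and Kerrigan~\cite{neuenhofen} use such an update to minimize penalty functions. Here the link is used to prove descent of the alternating scheme directly.

The remaining ingredients are standard. Adding a squared step to an objective is a device from inertial methods~\cite{ochs}. Our finite length argument is that of {\L}ojasiewicz, in the discrete form of Absil, Mahony, and Andrews~\cite{absil}, and the passage to rates follows Attouch and Bolte~\cite{ab}. Lemma~\ref{lem:exponent} is an elementary case of the calculus of K{\L} exponents~\cite{lipong}. All of these steps are proved below.

\subsection{Contributions}
\begin{itemize}
\item We prove descent by one computation on the quadratic penalty function. The resulting Lyapunov function is bounded below by inspection, so the multipliers need no separate analysis.
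\item We arrange the descent bound and the gradient bound to involve the same step. Finite length and the rates then follow from a tangent-line inequality each, without o-minimal geometry or an abstract convergence theorem.
\item We recover Theorems~1--3, Lemma~5, Corollary~1, and Proposition~3 of~\cite{zhong}, with the same exponents and for all parameters allowed there. The proof also permits a proximal weight that does not grow with the penalty parameter.
\end{itemize}

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting, and Section~\ref{sec:approach} explains the idea. Sections~\ref{sec:conv}--\ref{sec:inexact} treat stationarity, rates, and inexact updates. The main proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. We write $\|\bp\|_{\bM}^2:=\bp^\top\bM\bp$ for any symmetric $\bM$, definite or not. Backward differences are denoted by $\Delta\bp^k:=\bp^k-\bp^{k-1}$. The entropy $\mathsf H$ is measured in nats. Constants $C,C'$ are positive, do not depend on $k$, and may change between statements.

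\subsection{Definitions}
The subdifferential $\partial$ is applied only to a smooth function plus the indicator $\iota_{\mathcal C}$ of a closed convex set. It equals the gradient plus the normal cone of $\mathcal C$.

\begin{definition}[Curvature bound]
A symmetric matrix $\bW$ is a curvature bound for $f$ on a set $\mathcal C$ if
\begin{equation}\label{eq:curv}
f(\bp')\ge f(\bp)+\langle\bg,\bp'-\bp\rangle-\tfrac12\|\bp'-\bp\|_{\bW}^2
\qquad\text{for all }\bp,\bp'\in\mathcal C,\ \bg\in\partial f(\bp).
\end{equation}
\end{definition}

\begin{definition}[K{\L} exponent]
Let $f$ be continuous on its domain. A number $\theta\in[0,1)$ is a K{\L} exponent of $f$ at $\bp^*$ if, for some $C$,
\begin{equation}\label{eq:KL}
(f(\bp)-f(\bp^*))^\theta\le C\dist(\mathbf 0,\partial f(\bp))
\end{equation}
for all $\bp\in\operatorname{dom}f$ near $\bp^*$ with $f(\bp)>f(\bp^*)$.
\end{definition}

If $\theta$ is an exponent, so is every number in $[\theta,1)$. We use one result without proof~\cite{loj}; see also~\cite{absil}.

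\begin{loj}
If $\varphi$ is real analytic near a point $\bp^*$ of a Euclidean space, then there are $\theta\in(0,1)$ and $C$ such that $|\varphi(\bp)-\varphi(\bp^*)|^\theta\le C\|\nabla\varphi(\bp)\|$ for all $\bp$ near $\bp^*$.
\end{loj}

\section{Problem Formulation}\label{sec:problem}
Let $(Y,S)\to X\to U$ be a Markov chain on finite alphabets, with null symbols of $X,Y,S$ removed, and let $\beta>1$. The task is to minimize $I(X;U)-\beta I(U;Y)$ subject to $I(S;U)=0$. The variables are the marginal $\bx=\bp_U$, in the probability simplex $\Sigma$, and the mechanism $\bz=\operatorname{vec}(\mathbf P_{U|X})$, in the set $\mathcal Q$ of vectorized column-stochastic matrices. As in~\cite{zhong}, the problem is
\begin{equation}\label{eq:problem}
\min_{\bx,\bz}\ F(\bx)+H(\bz)\quad\text{s.t.}\quad\bA\bx-\bB\bz=\mathbf 0,\tag{P}
\end{equation}
where
\begin{gather*}
F(\bx):=(1-\beta)\mathsf H(U)+\iota_\Sigma(\bx),\qquad
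H(\bz):=-\mathsf H(U|X)+\beta\mathsf H(U|Y)+\iota_{\mathcal Q}(\bz),\\
\bA:=\begin{bmatrix}\bI\\ \mathbf 0\end{bmatrix},\qquad
\bB:=\begin{bmatrix}\bp_X^\top\otimes\bI\\ (\mathbf P_{X|S}^\top-\mathbf 1\bp_X^\top)\otimes\bI\end{bmatrix}.
\end{gather*}
Write $\by:=(\bx,\bz)$, $\bu:=(\bx,\bz,\bl)$, and $\br:=\bA\bx-\bB\bz$. A point $\bu$ is an \emph{$\epsilon$-KKT point} of~\eqref{eq:problem} if $\dist(-\bA^\top\bl,\partial F(\bx))$, $\dist(\bB^\top\bl,\partial H(\bz))$, and $\|\br\|$ are all at most $\epsilon$.

Fix $\rho,\gamma>0$, $\tau\in(0,1)$, and $\bQ\succ\mathbf 0$, and abbreviate
\[
a:=1-\tau,\qquad\sigma:=\rho/\tau.
\]
From a starting point $\bu^0$, the algorithm of~\cite{zhong} computes, for $k\ge1$,
\begin{subequations}\label{eq:alg}
\begin{align}
\bx^k&\in\arg\min_{\bx}\Big\{F(\bx)+a\langle\bl^{k-1},\bA\bx\rangle+\tfrac\rho2\|\bA\bx-\bB\bz^{k-1}\|^2\Big\},\\
\bz^k&\in\arg\min_{\bz}\Big\{H(\bz)-a\langle\bl^{k-1},\bB\bz\rangle+\tfrac\rho2\|\bA\bx^k-\bB\bz\|^2+\tfrac\gamma2\|\bz-\bz^{k-1}\|_{\bQ}^2\Big\},\\
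\bl^k&=a\bl^{k-1}+\rho\br^k.\label{eq:dual}
\end{align}
\end{subequations}

\section{Proposed Approach}\label{sec:approach}
Put $\bb^k:=\bB\Delta\bz^k$. By~\eqref{eq:dual}, the optimality conditions of the two subproblems read
\begin{equation}\label{eq:foc}
\bg_F^k:=-\bA^\top(\bl^k+\rho\bb^k)\in\partial F(\bx^k),\qquad
\bg_H^k:=\bB^\top\bl^k-\gamma\bQ\Delta\bz^k\in\partial H(\bz^k).
\end{equation}
Dividing~\eqref{eq:dual} by $\tau$ gives the identity on which the proof rests:
\begin{equation}\label{eq:key}
\bl^k+\tfrac a\tau\Delta\bl^k=\sigma\br^k.
\end{equation}
Thus, in the extrapolated subgradients $\bg^k+\frac a\tau\Delta\bg^k$, the multiplier is replaced by $\sigma\br^k$. The resulting terms cancel the gradient of the quadratic in the penalty function
\[
\Phi(\by):=F(\bx)+H(\bz)+\tfrac\sigma2\|\bA\bx-\bB\bz\|^2.
\]
We therefore track $\Phi$. This is possible because extrapolated subgradients still bound the change of a function.

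\begin{proposition}\label{prop:extra}
Let $\bW$ be a curvature bound for $f$ on $\mathcal C$. Let $\bp^j\in\mathcal C$ and $\bg^j\in\partial f(\bp^j)$ for $j=k-1,k$. Then, for every $t\ge0$,
\[
f(\bp^k)-f(\bp^{k-1})\le\langle\bg^k+t\Delta\bg^k,\Delta\bp^k\rangle+(t+\tfrac12)\|\Delta\bp^k\|_{\bW}^2.
\]
\end{proposition}
\begin{proof}
Add $1+t$ times~\eqref{eq:curv} for $(\bp,\bp')=(\bp^k,\bp^{k-1})$ to $t$ times~\eqref{eq:curv} for $(\bp,\bp')=(\bp^{k-1},\bp^k)$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
Our first hypothesis is~\cite[Assumption~2]{zhong}. The feasibility assumption of that paper is not needed.

\begin{assumption}[Uniform positivity]\label{ass:pos}
For some $\epsilon_0>0$, every $\by^k$ lies in the compact convex set $\mathcal D=\mathcal D_x\times\mathcal D_z$ of points of $\Sigma\times\mathcal Q$ whose entries are all at least $\epsilon_0$.
\end{assumption}

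On $\mathcal D$, each logarithm in the entropies has argument at least $\epsilon_0$, so the entropies are real analytic near $\mathcal D$. The normal cone of $\Sigma\times\mathcal Q$ is the same at all points of $\mathcal D$: it is the subspace orthogonal to the affine hull.

The smooth part of $F$ has Hessian $(\beta-1)\operatorname{diag}(\bx)^{-1}$, so $-(\beta-1)\bI$ is a curvature bound for $F$ on $\mathcal D_x$. For $H$ on $\mathcal D_z$, one valid bound is $(\beta/\epsilon_0)\bI$. Indeed, $-\mathsf H(U|X)$ is convex, and by Jensen's inequality the second derivative of $\mathsf H(U|Y)$ in a direction $\mathbf h$ satisfies
\[
-\sum_{u,y}\frac{p(y)}{p(u|y)}\Big(\sum_xp(x|y)h_{ux}\Big)^2\ge-\frac{\|\mathbf h\|^2}{\epsilon_0}.
\]

\begin{assumption}[Parameters]\label{ass:par}
There are a curvature bound $\bW$ for $H$ on $\mathcal D_z$ and a number $t\ge0$ such that, with $s:=a/\tau-t$,
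\[
\bM:=2\gamma\bQ-(1+2t)\bW+\rho\big(2-\tau-2s-s^2/\tau\big)\bB^\top\bB\succ\mathbf 0.
\]
\end{assumption}

\begin{remark}[The hypotheses of~\cite{zhong} imply Assumption~\ref{ass:par}]
That paper uses the curvature bound $\bW=\omega\bB^\top\bB$ with $\omega\ge0$, called restricted weak convexity~\cite{huang}. It requires constants $d,\eta$ with
\begin{equation}\label{eq:old}
\eta\ge d>\frac{a(2-\tau)}{2\tau},\qquad
2\gamma\lambda_{\min}(\bQ)>\big[(1+2d)\omega+(4d\eta-1)\rho\big]_+\|\bB\|^2.
\end{equation}
Take $t=a(2-\tau)/(2\tau)$. Then $s=a/2$ and
\[
\bM=2\gamma\bQ-\Big[(1+2t)\omega+\Big(\frac{a^2}{4\tau}-1\Big)\rho\Big]\bB^\top\bB.
\]
Since $t<d$ and $a^2/(4\tau)\le4t^2<4d\eta$, condition~\eqref{eq:old} gives $\bM\succ\mathbf 0$.
\end{remark}

\begin{remark}[Additional cases]
Taking $s=0$ shows that $\tau\gamma\bQ\succ\bW\succeq\mathbf 0$ suffices for every $\rho$. By contrast, \eqref{eq:old} requires $\gamma$ to be at least of order $\rho/\tau^2$ for small $\tau$.

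Allowing a general $\bW$ also matters. Let $\bz\in\mathcal D_z$ be perfectly private with marginal $\bp_U$, and let $\bz_0$ have all columns equal to $\bp_U$. Then $\bB\bz=\bB\bz_0$. The gradient of the smooth part of $H$ at $\bz_0$ has entries $(1-\beta)p(x)(1+\log p(u))$, so it is orthogonal to $\bz-\bz_0$. A bound $\omega\bB^\top\bB$ therefore forces $0\le H(\bz)-H(\bz_0)=I(X;U)-\beta I(U;Y)$. Hence no bound of that form exists if some such $\bz$ improves on the trivial mechanism.
\end{remark}

Set $\bv^k:=\Delta\bl^k/\rho+\bb^k$, and define a nonnegative quadratic form in the step $\Delta\bu^k$ by
\[
q_k:=\tfrac12\big(\rho a\|\bv^k\|^2+\sigma a^2\|\bb^k\|^2+t\gamma\|\Delta\bz^k\|_{\bQ}^2\big).
\]

\begin{lemma}[Sufficient descent]\label{lem:descent}
Under Assumptions~\ref{ass:pos} and~\ref{ass:par}, there is $c>0$ such that, for all $k\ge2$,
\begin{equation}\label{eq:descent}
\Phi(\by^k)+q_k+c\|\Delta\bu^k\|^2\le\Phi(\by^{k-1})+q_{k-1}.
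\end{equation}
\end{lemma}
Appendix~\ref{app:descent} contains the computation. Summing~\eqref{eq:descent} yields~\cite[Theorem~1]{zhong}.

\begin{theorem}[Approximate stationarity]\label{thm:sub}
Under Assumptions~\ref{ass:pos} and~\ref{ass:par}, the sequence $\{\bu^k\}$ is bounded, $\Delta\bu^k\to\mathbf 0$, and
\[
\limsup_{k\to\infty}\|\br^k\|=\epsilon:=\frac\tau\rho\limsup_{k\to\infty}\|\bl^k\|.
\]
Every accumulation point $\bu^*$ satisfies
\begin{equation}\label{eq:limit}
-\bA^\top\bl^*\in\partial F(\bx^*),\qquad\bB^\top\bl^*\in\partial H(\bz^*),\qquad\bl^*=\sigma\br^*.
\end{equation}
In particular, $\bu^*$ is an $\epsilon$-KKT point of~\eqref{eq:problem}, and $\mathbf 0\in\partial\Phi(\by^*)$.
\end{theorem}
See Appendix~\ref{app:sub}.

\section{Convergence Rate Analysis}\label{sec:rate}
Fix an accumulation point $\bu^*$. Near $\by^*\in\mathcal D$, the restriction of $\Phi$ to the affine hull of $\Sigma\times\mathcal Q$ is analytic, and its gradient has norm $\dist(\mathbf 0,\partial\Phi)$. By the {\L}ojasiewicz inequality, $\Phi$ has a K{\L} exponent $\theta\in[\frac12,1)$ at $\by^*$. We measure the error by the whole left side of~\eqref{eq:descent}:
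\[
E_k:=\Phi(\by^k)+q_k+c\|\Delta\bu^k\|^2-\Phi(\by^*).
\]

\begin{theorem}[Whole sequence convergence and rates]\label{thm:main}
Let Assumptions~\ref{ass:pos} and~\ref{ass:par} hold. Then $\sum_k\|\Delta\bu^k\|<\infty$ and $\bu^k\to\bu^*$. For any K{\L} exponent $\theta\in[\frac12,1)$ of $\Phi$ at $\by^*$:
\begin{enumerate}
\item[(i)] if $\theta=\frac12$, then $E_k=O(\zeta^k)$ and $\|\bu^k-\bu^*\|=O(\zeta^{k/2})$ for some $\zeta\in(0,1)$;
\item[(ii)] if $\theta>\frac12$, then $E_k=O\big(k^{-\frac1{2\theta-1}}\big)$ and $\|\bu^k-\bu^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{enumerate}
\end{theorem}
This is proved in Appendix~\ref{app:main}.

The rates in~\cite{zhong} refer to a different function. For $\bw=(\bx,\bz,\bl,\bz',\bl')$ and $d,\eta>0$, it is
\[
\mathcal P(\bw):=F(\bx)+H(\bz)+a\langle\bl,\br\rangle+\tfrac\rho2\|\br\|^2-\tfrac a{2\sigma}\|\bl\|^2
+d\|\bz-\bz'\|_{\mathbf D}^2+\tfrac{da}{2\rho}\|\bl-\bl'\|^2,
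\]
where $\mathbf D:=\rho\eta\bB^\top\bB+\frac\gamma2\bQ$. The error used there is $e_k:=\mathcal P(\bw^k)-\mathcal P(\bw^*)$, with $\bw^k:=(\bu^k,\bz^{k-1},\bl^{k-1})$ and $\bw^*:=(\bu^*,\bz^*,\bl^*)$. Completing a square translates between the two descriptions (Appendix~\ref{app:exponent}).

\begin{lemma}[The exponents agree]\label{lem:exponent}
Under Assumptions~\ref{ass:pos} and~\ref{ass:par}, the K{\L} exponents of $\mathcal P$ at $\bw^*$ are exactly the K{\L} exponents $\theta\ge\frac12$ of $\Phi$ at $\by^*$. Moreover, $|e_k|=O(E_k)$.
\end{lemma}

Consequently, Theorem~\ref{thm:main} holds for every K{\L} exponent of $\mathcal P$, and with $|e_k|$ in place of $E_k$. These are the rates of~\cite[Theorems~2 and~3]{zhong}. The cases $\theta<\frac12$ listed there, including $\theta=0$, never occur.

\begin{remark}
The bounds in~\cite{zhong} involve unspecified K{\L} constants and are normalized by a value $e_{k_0}$. To normalize ours in the same way, choose $k_0$ among the indices with $e_k>0$. In case~(i), enlarge $\zeta$ slightly and maximize $e_k\zeta^{-k}$, which gives $e_k\le e_{k_0}\zeta^{k-k_0}$. In case~(ii), minimize $e_k^{1-2\theta}-\mu k$ for a small $\mu>0$, which gives $e_k\le(\mu(k-k_0)+e_{k_0}^{1-2\theta})^{-1/(2\theta-1)}$ for $k\ge k_0$. The monotonicity of $\mathcal P(\bw^k)$, an intermediate step in~\cite{zhong}, is neither used nor reproved here.
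\end{remark}

\begin{corollary}[Eventual approximate KKT guarantee]
In case~(ii) of Theorem~\ref{thm:main}, there is $C$ such that, for every $\bar\epsilon>\epsilon$, the iterate $\bu^k$ is an $\bar\epsilon$-KKT point whenever $k\ge C(\bar\epsilon-\epsilon)^{-\frac{2\theta-1}{1-\theta}}$.
\end{corollary}
\begin{proof}
By~\eqref{eq:foc}, both stationarity residuals are $O(\|\Delta\bz^k\|)$. Also $\|\br^k\|\le\epsilon+O(\|\bu^k-\bu^*\|)$. All three are therefore at most $\epsilon+O(k^{-(1-\theta)/(2\theta-1)})$.
\end{proof}

\section{Inexact Subproblem Error Analysis}\label{sec:inexact}
Suppose now that the dual update~\eqref{eq:dual} is exact, while~\eqref{eq:foc} holds only up to errors $\be^k=(\be_x^k,\be_z^k)$:
\begin{equation}\label{eq:inexact}
\bg_F^k-\be_x^k\in\partial F(\bx^k),\qquad\bg_H^k-\be_z^k\in\partial H(\bz^k),\qquad\sum_k\|\be^k\|^2<\infty.
\end{equation}

\begin{proposition}[Inexact block updates]\label{prop:inexact}
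Under Assumptions~\ref{ass:pos} and~\ref{ass:par}, Theorem~\ref{thm:sub} holds for every sequence satisfying~\eqref{eq:dual} and~\eqref{eq:inexact}.
\end{proposition}
Appendix~\ref{app:sub} treats this together with the exact case.

\section{Conclusion}
The perturbed ADMM of~\cite{zhong} is, up to squares of its last step, a descent method for the quadratic penalty function with weight $\rho/\tau$. Its convergence properties follow from this fact and the analyticity of entropy at positive distributions. As in~\cite{zhong}, uniform positivity of the iterates is assumed. It would be useful to extend the argument to iterates that approach the boundary of the simplex.

\appendices
\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
Fix $k\ge2$. We omit the index $k$, mark the index $k-1$ by a minus sign, and put $\bxi:=\bA\Delta\bx$, so that $\Delta\br=\bxi-\bb$.

\paragraph{The three terms of $\Phi$}
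By~\eqref{eq:foc} and~\eqref{eq:key},
\begin{align*}
\bg_F+\tfrac a\tau\Delta\bg_F&=-\sigma\bA^\top(\br+\bb-a\bb_-),\\
\bg_H+t\Delta\bg_H&=\bB^\top(\sigma\br-s\Delta\bl)-\gamma\bQ\Delta\bz-t\gamma\bQ(\Delta\bz-\Delta\bz_-).
\end{align*}
Apply Proposition~\ref{prop:extra} to $F$ with weight $a/\tau$ and to $H$ with weight $t$. Using $2\langle\bQ(\Delta\bz-\Delta\bz_-),\Delta\bz\rangle\ge\|\Delta\bz\|_{\bQ}^2-\|\Delta\bz_-\|_{\bQ}^2$, and expanding the penalty exactly, we get
\begin{align*}
F(\bx)-F(\bx_-)&\le-\sigma\langle\br+\bb-a\bb_-,\bxi\rangle-\tfrac{\beta-1}2\|\Delta\bx\|^2,\\
H(\bz)-H(\bz_-)&\le\sigma\langle\br,\bb\rangle-s\langle\Delta\bl,\bb\rangle-\tfrac12\|\Delta\bz\|^2_{2\gamma\bQ-(1+2t)\bW}
-\tfrac{t\gamma}2\big(\|\Delta\bz\|_{\bQ}^2-\|\Delta\bz_-\|_{\bQ}^2\big),\\
\tfrac\sigma2\|\br\|^2-\tfrac\sigma2\|\br_-\|^2&=\sigma\langle\br,\bxi-\bb\rangle-\tfrac\sigma2\|\bxi-\bb\|^2.
\end{align*}
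When the right sides are added, $\br$ cancels, and the terms with a factor $\sigma$ sum to
\begin{equation}\label{eq:sigma}
-\tfrac\sigma2\big(\|\bxi-a\bb_-\|^2+\|\bb\|^2-a^2\|\bb_-\|^2\big).
\end{equation}

\paragraph{The dual step}
Differencing~\eqref{eq:dual} gives $\bv=a\bv_-+(\bxi-a\bb_-)$. So $\bv$ is the convex combination of $\bv_-$ and $(\bxi-a\bb_-)/\tau$ with weights $a$ and $\tau$. Convexity of the squared norm yields
\begin{equation}\label{eq:jensen}
\sigma\|\bxi-a\bb_-\|^2\ge\rho\big(\|\bv\|^2-a\|\bv_-\|^2\big).
\end{equation}

\paragraph{Summation}
Insert~\eqref{eq:jensen} into~\eqref{eq:sigma}. In the resulting bound for $\Phi(\by)-\Phi(\by_-)$, the terms with index $k-1$ add up to exactly $q_-$. Since $\Delta\bl=\rho(\bv-\bb)$ and $\sigma(1-a^2)=\rho(2-\tau)$, we obtain
\begin{align*}
2\big[\Phi(\by_-)+q_--\Phi(\by)-q\big]
&\ge(\beta-1)\|\Delta\bx\|^2+\|\Delta\bz\|^2_{2\gamma\bQ-(1+2t)\bW}\\
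&\qquad+\rho\big(\tau\|\bv\|^2+2s\langle\bv,\bb\rangle+(2-\tau-2s)\|\bb\|^2\big)\\
&=(\beta-1)\|\Delta\bx\|^2+\|\Delta\bz\|_{\bM}^2+\rho\tau\big\|\bv+\tfrac s\tau\bb\big\|^2.
\end{align*}
The last line is a fixed nonnegative quadratic form in $\Delta\bu$. If it vanishes, then $\Delta\bx$ and $\Delta\bz$ vanish, hence so does $\bb$, and then $\Delta\bl=\rho\bv=\mathbf 0$. It is thus positive definite, and at least $2c\|\Delta\bu\|^2$ for some $c>0$.\qed

\section{Proof of Theorem~\ref{thm:sub} and Proposition~\ref{prop:inexact}}\label{app:sub}
The function $\Phi$ is bounded on $\mathcal D$ and $q_k\ge0$. Summing~\eqref{eq:descent} therefore gives $\sum_k\|\Delta\bu^k\|^2<\infty$, so $\Delta\bu^k\to\mathbf 0$. By~\eqref{eq:key}, $\bl^k-\sigma\br^k\to\mathbf 0$. As $\by^k\in\mathcal D$, this proves boundedness, the formula for $\limsup\|\br^k\|$, and $\bl^*=\sigma\br^*$. On $\mathcal D$, each of $\partial F$ and $\partial H$ is a continuous gradient plus a fixed subspace. We may thus pass to the limit in~\eqref{eq:foc} along a subsequence, which gives~\eqref{eq:limit}.

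Under~\eqref{eq:inexact}, the two applications of Proposition~\ref{prop:extra} add to the right side of~\eqref{eq:descent} at most
\[
C\big(\|\be^k\|+\|\be^{k-1}\|\big)\|\Delta\bu^k\|\le\tfrac c2\|\Delta\bu^k\|^2+C'\big(\|\be^k\|^2+\|\be^{k-1}\|^2\big).
\]
Summation again gives $\sum_k\|\Delta\bu^k\|^2<\infty$. Since $\be^k\to\mathbf 0$, the rest of the argument is unchanged.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\setcounter{paragraph}{0}
\paragraph{Two bounds in terms of the same step}
Inequality~\eqref{eq:descent} at index $k+1$ says that
\begin{equation}\label{eq:E1}
E_k-E_{k+1}\ge c\|\Delta\bu^k\|^2\qquad(k\ge1).
\end{equation}
By Theorem~\ref{thm:sub}, $E_k\to0$ along a subsequence, so $E_k$ decreases to $0$. If some $E_k$ is zero, the iterates are eventually constant and all claims hold. Assume then that every $E_k$ is positive.

By~\eqref{eq:foc} and~\eqref{eq:key}, the set $\partial\Phi(\by^k)$ contains
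\[
\big(\bg_F^k+\sigma\bA^\top\br^k,\ \bg_H^k-\sigma\bB^\top\br^k\big)
=\big(\bA^\top(\tfrac a\tau\Delta\bl^k-\rho\bb^k),\ -\tfrac a\tau\bB^\top\Delta\bl^k-\gamma\bQ\Delta\bz^k\big),
\]
whose norm is $O(\|\Delta\bu^k\|)$. Let $\mathcal N$ be an open ball about $\by^*$, of radius $R$, on which~\eqref{eq:KL} holds for $\Phi$. Subadditivity of the power $\theta$ gives $E_k^\theta\le[\Phi(\by^k)-\Phi(\by^*)]_+^\theta+O(\|\Delta\bu^k\|^{2\theta})$. Since $2\theta\ge1$ and the steps are bounded,
\begin{equation}\label{eq:E2}
E_k^\theta\le C\|\Delta\bu^k\|\qquad\text{whenever }\by^k\in\mathcal N.
\end{equation}

\paragraph{Finite length}
By concavity, $E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)E_k^{-\theta}(E_k-E_{k+1})$. With~\eqref{eq:E1} and~\eqref{eq:E2}, this gives
\begin{equation}\label{eq:length}
\|\Delta\bu^k\|\le C'\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big)\qquad\text{whenever }\by^k\in\mathcal N.
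\end{equation}
Choose $k_0$ with $C'E_{k_0}^{1-\theta}<R/2$. Suppose that $\by^i\notin\mathcal N$ for some $i\ge k_0$. Take $n>i$ with $\|\by^n-\by^*\|<R/2$, and increase $i$ to the last index before $n$ with $\by^i\notin\mathcal N$. Summing~\eqref{eq:length} over $i<k\le n$ gives $\|\by^n-\by^i\|<R/2$, so $\by^i\in\mathcal N$, a contradiction.

Hence~\eqref{eq:E2} and~\eqref{eq:length} hold for all $k\ge k_0$. Summing~\eqref{eq:length} proves finite length, and therefore $\bu^k\to\bu^*$, with
\begin{equation}\label{eq:tail}
\|\bu^k-\bu^*\|\le C'E_k^{1-\theta}\qquad(k\ge k_0).
\end{equation}

\paragraph{Rates}
Let $k\ge k_0$ and $\kappa:=c/C^2$. By~\eqref{eq:E1} and~\eqref{eq:E2}, $E_k-E_{k+1}\ge\kappa E_k^{2\theta}$. For $\theta=\frac12$, this is $E_{k+1}\le(1-\kappa)E_k$. For $\theta>\frac12$, convexity of the power $1-2\theta$ gives
\[
E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge(2\theta-1)E_k^{-2\theta}(E_k-E_{k+1})\ge(2\theta-1)\kappa.
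\]
In the two cases we obtain, respectively,
\[
E_k\le E_{k_0}(1-\kappa)^{k-k_0},\qquad
E_k\le\big((2\theta-1)\kappa(k-k_0)+E_{k_0}^{1-2\theta}\big)^{-\frac1{2\theta-1}}.
\]
The rates for the iterates follow from~\eqref{eq:tail}.\qed

\section{Proof of Lemma~\ref{lem:exponent}}\label{app:exponent}
Let $\bn=(\bn_1,\bn_2,\bn_3):=(\bl-\sigma\br,\ \bz-\bz',\ \bl-\bl')$. Since $\rho+a\sigma=\sigma$, completing the square in $\bl$ gives
\[
\mathcal P(\bw)=\Phi(\by)+N(\bn),\qquad
N(\bn):=-\tfrac a{2\sigma}\|\bn_1\|^2+d\|\bn_2\|_{\mathbf D}^2+\tfrac{da}{2\rho}\|\bn_3\|^2.
\]
The map $\bw\mapsto(\by,\bn)$ is a linear bijection, so it preserves K{\L} exponents. By~\eqref{eq:limit}, it sends $\bw^*$ to $(\by^*,\mathbf 0)$. In the new coordinates,
\[
\dist(\mathbf 0,\partial\mathcal P)^2=\dist(\mathbf 0,\partial\Phi(\by))^2+\|\nabla N(\bn)\|^2.
\]

Let $\theta$ be an exponent of $\mathcal P$. Setting $\bn=\mathbf 0$ shows that it is an exponent of $\Phi$. Next set $\by=\by^*$, where $\mathbf 0\in\partial\Phi(\by^*)$, and let only $\bn_3$ be nonzero. Then~\eqref{eq:KL} reads $\|\bn_3\|^{2\theta}=O(\|\bn_3\|)$ as $\bn_3\to\mathbf 0$, which forces $\theta\ge\frac12$.

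Conversely, let $\theta\ge\frac12$ be an exponent of $\Phi$. The form $N$ is nondegenerate, so $|N(\bn)|^\theta=O(\|\nabla N(\bn)\|)$ near $\mathbf 0$. By subadditivity of the power $\theta$, it is an exponent of $\Phi+N$.

Finally, \eqref{eq:key} gives $\bn^k=(-\frac a\tau\Delta\bl^k,\Delta\bz^k,\Delta\bl^k)$. Thus $e_k=E_k+O(\|\Delta\bu^k\|^2)$, and $c\|\Delta\bu^k\|^2\le E_k$ by~\eqref{eq:E1}.\qed

\begin{thebibliography}{99}
\bibitem{tishby} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' arXiv:physics/0004057, 2000.
\bibitem{rassouli} B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, pp.~177--191, 2021.
\bibitem{sreekumar} S.~Sreekumar and D.~G\"und\"uz, ``Optimal privacy-utility trade-off under a rate constraint,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.
\bibitem{zhong} J.~Zhong, M.~Assaad, and S.~Sreekumar, ``Information bottleneck under perfect privacy,'' arXiv:2608.11003, 2026.
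\bibitem{hajinezhad} D.~Hajinezhad and M.~Hong, ``Perturbed proximal primal--dual algorithm for nonconvex nonsmooth optimization,'' \emph{Math. Program.}, vol.~176, pp.~207--245, 2019.
\bibitem{yang} Y.~Yang, Q.-S. Jia, Z.~Xu, X.~Guan, and C.~J. Spanos, ``Proximal ADMM for nonconvex and nonsmooth optimization,'' arXiv:2205.01951, 2022.
\bibitem{zhou} Y.~Zhou, X.~Shi, L.~Guo, J.~Cao, and M.~Abdel-Aty, ``Perturbed proximal gradient ADMM for nonconvex composite optimization,'' arXiv:2504.12759, 2025.
\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol.~137, pp.~91--129, 2013.
\bibitem{neuenhofen} M.~Neuenhofen and E.~Kerrigan, ``Solving problems with inconsistent constraints with a modified augmented Lagrangian method,'' arXiv:2012.10673, 2020.
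\bibitem{ochs} P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock, ``iPiano: Inertial proximal algorithm for nonconvex optimization,'' \emph{SIAM J. Imaging Sci.}, vol.~7, no.~2, pp.~1388--1419, 2014.
\bibitem{absil} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, no.~2, pp.~531--547, 2005.
\bibitem{ab} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, pp.~5--16, 2009.
\bibitem{lipong} G.~Li and T.~K. Pong, ``Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Found. Comput. Math.}, vol.~18, pp.~1199--1232, 2018.
\bibitem{loj} S.~{\L}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. Paris: CNRS, 1963, pp.~87--89.
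\bibitem{huang} T.-H. Huang, A.~El~Gamal, and H.~El~Gamal, ``A linearly convergent Douglas--Rachford splitting solver for Markovian information-theoretic optimization problems,'' arXiv:2203.07527, 2022.
\end{thebibliography}
\end{document}
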